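# Lower Bounds for Control Variates with Scrambled Nets: The Asian Option

Claude

*Autonomous unpublished manuscript*

*Abstract.* The geometric Asian option is the customary control variate for the arithmetic one. We show that under scrambled net sampling its benefit is temporary. In the Black–Scholes model with $s\ge4$ dates and the standard path construction, its optimal coefficient tends to zero as the sample size $n$ grows, and every fixed nonzero coefficient eventually increases the variance. We then find how many control variates are needed to obtain a gain. Allow all ridge functions in $J$ directions together with $L$ arbitrary functions. The directions and functions are chosen before the forward curve is known, and the best combination is chosen afterward. For $(0,m,s)$ nets in base $b\ge s$, the smallest attainable variance, averaged over forward curves, has exact order $n^{-1}(n+J^{s/(s-1)}+L)^{-3/s}$. There is asymptotically no gain when $J=o(n^{1-1/s})$ and $L=o(n)$. For the same nets, even $s$ and the standard construction, $o(n^{1/2-1/s})$ directions give no asymptotic gain even when tuned to a single option.

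*Key words and phrases:* Gain coefficients, kinks, quasi-Monte Carlo, ridge functions, variance reduction.

## 1. INTRODUCTION

Suppose that the integral of $g$ over $[0,1)^s$ is estimated by its average $\hat I(g)$ over the $n$ points of a scrambled net, with variance $V_n(g)$. If $H$ is a linear space of control variates with known integrals, then the optimal coefficients give the variance

$$V_n(g;H)=\inf_{u\in H}V_n(g-u). \tag{1}$$

Coefficients estimated from an independent pilot run cannot do better.

Hickernell, Lemieux and Owen (2005), hereafter HLO, pointed out that the optimal coefficient $\beta_{\mathrm{rqmc}}$ changes with $n$ and can differ from its Monte Carlo (MC) counterpart. For smooth integrands they found its limit under stratification and proposed a limit for nets. Their main example was a 16-dimensional arithmetic Asian call, with the geometric call of Kemna and Vorst (1990) as control. The MC coefficient, which is close to 1, served well there, although nets gained less from the control than MC did. That payoff has a kink, so their limiting formulas do not apply to it.

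We find the limit in this example, for any $s\ge4$, and it is zero. For large $n$, nearly all of the variance comes from small cells that meet the kink. The two payoffs have their kinks on different surfaces, so their errors become uncorrelated and their variances add. More generally, no fixed finite set of controls gives an asymptotic gain if they are smooth near almost every point of the kink (Theorem 1).

It is natural to respond by adding controls. Many tractable payoffs in this model are ridge functions, meaning functions of one linear combination of the Gaussian inputs. They include European options, options on weighted geometric averages and the conditional expectations used by Rogers and Shi (1995). For $(0,m,s)$ nets in base $b\ge s$, Theorem 2 shows that order $n^{1-1/s}$ ridge directions are necessary and sufficient for a gain on average over forward curves. It also gives the exact order of the best average variance. Theorem 3 gives a smaller threshold without averaging, for even $s$ and the construction used by HLO.

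Several authors have combined these methods since HLO. Hickernell, Jiménez Rugama and Li (2017) fitted the coefficient to high frequency components and used the same Asian example. Oates and Girolami (2016) improved convergence rates for smooth integrands with controls fitted to the integrand. Portier and Segers (2019) treated a growing number of controls in MC. For unbounded payoffs with kinks or jumps, He (2018), extending He and Wang (2015), bounded the mean error of scrambled nets by $O(n^{-1/2-1/(4s-2)+\epsilon})$. These are methods and upper bounds. On the side of lower bounds, the exponent $1/(s-1)$ is familiar from ridge approximation of Sobolev classes on a ball (Maiorov, 1999). Here the target is a specific payoff, and the ridge functions are assisted by everything that the net integrates exactly.

Section 2 reviews scrambled nets. Section 3 derives the variance estimates that we need for the payoffs themselves. Section 4 treats fixed controls, and Section 5 lets their number grow. Section 6 discusses the scope of the results.

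### 1.1 Notation

We identify $x\in(0,1)^s$ with $z\in\mathbb R^s$ through $x_j=\Phi(z_j)$. The standard normal densities on $\mathbb R$ and $\mathbb R^s$ are $\varphi$ and $\varphi_s$. The symbols $L^2$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the measure $dx=\varphi_s(z)\,dz$. Norms for Lebesgue measure in $z$ are marked $L^2(dz)$. Orthogonal projection onto a subspace $Z$ is $P_Z$.

A *level* is a vector $l$ of $s$ nonnegative integers. We put $|l|=\sum_jl_j$ and

$$r(l)=\max_jl_j-\min_jl_j,\qquad \lambda=b^{|l|/s},\qquad \delta=n^{-1/s}.$$

Throughout, $s\ge4$, the base $b$ and the quality parameter $t$ are fixed. Positive constants $c$ and $C$ may change from line to line. They may depend on the option and on quantities that have been fixed, but not on $n$ or $l$. We write $\asymp$ for equality up to such constants.

## 2. SCRAMBLED NETS

A cell of level $l$ is a box $\prod_j[i_jb^{-l_j},(i_j+1)b^{-l_j})$ in the unit cube. A $(t,m,s)$ net has $n=b^m$ points, with $b^t$ of them in each cell having $|l|=m-t$. We use the nested uniform scrambling of Owen (1995). Only variances matter, so the results also hold for the linear scrambling with digital shift of Matoušek (1998).

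In one dimension, let $\Pi_k$ average over the cells of level $k$. Put $\Delta_0=\Pi_0$ and $\Delta_k=\Pi_k-\Pi_{k-1}$. The orthogonal projections $P_l=\bigotimes_j\Delta_{l_j}$ sum to the identity.

When every $l_j\ge1$, we call the cells of level $l$ *fine* and those of level $l-(1,\dots,1)$ *coarse*. Then $P_l$ acts separately on each coarse cell, where it annihilates any function that does not involve all $s$ coordinates. We also put

$$P_{\ge l}=\sum_{l'\ge l}P_{l'}=\bigotimes_j(1-\Pi_{l_j-1}).$$

Owen (1997) showed that

$$Q(g,u):=n\operatorname{Cov}(\hat I(g),\hat I(u))=\sum_{l\ne0}\Gamma_l\langle P_lg,P_lu\rangle. \tag{2}$$

To describe the gain coefficients $\Gamma_l$, let $n\nu_l$ count the ordered pairs of points that share a cell of level $l$, including each point paired with itself. With $\sigma=\{j:l_j\ge1\}$,

$$\Gamma_l=(b-1)^{-|\sigma|}\sum_{\sigma'\subseteq\sigma}(-1)^{|\sigma'|}b^{|\sigma|-|\sigma'|}\nu_{l-1_{\sigma'}}. \tag{3}$$

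They vanish for $0<|l|\le m-t$, and $0\le\Gamma_l\le b^t((b+1)/(b-1))^s$ for all $l\ne0$ (Owen, 1998).

Write $Q(g)=Q(g,g)=nV_n(g)$. The amount of variance removed by $H$ is given by

$$n\bigl(V_n(g)-V_n(g;H)\bigr)=\sup\{Q(g,u)^2:u\in H,\ Q(u)\le1\}. \tag{4}$$

LEMMA 1. (a) *There is a constant $D_0$ such that, whenever $|l|>m$, some nonzero $l'\le l$ has $|l|-|l'|\le D_0$ and $\Gamma_{l'}\ge1/4$.*

(b) *Suppose that $t=0$ and $b\ge s$. If $|l|>m$ and every $l_j\ge1$, then $Q(u)\ge c\|P_{\ge l}u\|^2$ for all $u\in L^2$.*

PROOF. Let $d_l\le b^{|l|}$ be the rank of $P_l$. Summing (3) gives

$$\sum_{0\ne l'\le l}d_{l'}\Gamma_{l'}=b^{|l|}\nu_l-n\ge b^{|l|}/2.$$

The gains are bounded, so terms with $|l|-|l'|>D_0$ contribute at most $b^{|l|}/4$ for large $D_0$. Since $\sum_{l'\le l}d_{l'}=b^{|l|}$, part (a) follows.

For (b), we have $\nu_l=\max(1,b^{m-|l|})$. Put $k=|l|-m$. Then (3) gives $\Gamma_l=1$ for $k\ge s$, while for $1\le k<s$,

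$$\Gamma_l=\frac{b^{s-k}}{(b-1)^s}\sum_{i=0}^{k-1}(-1)^i\binom si(b^{k-i}-1).$$

Successive terms have absolute ratio less than $s/b\le1$, so the sum is positive. The same applies to every $l'\ge l$, and only finitely many values occur. □

## 3. THE ASIAN OPTION

Let $c_1,\dots,c_s,K>0$ and let $v_1,\dots,v_s\in\mathbb R^s$ be linearly independent. Define

$$A(z)=\sum_{i=1}^sc_ie^{v_i^Tz}-K,\qquad G(z)=s\prod_{i=1}^s\bigl(c_ie^{v_i^Tz}\bigr)^{1/s}-K.$$

The arithmetic and geometric payoffs are $f=\max(A,0)$ and $h=\max(G,0)$. Drift and discounting are absorbed into $c_i$ and $K$. The *standard construction*, used by HLO, has $v_i^Tz=\tau(z_1+\dots+z_i)$ with $\tau>0$. Brownian bridge and principal component constructions correspond to other $v_i$.

The kink of $f$ lies on $\Sigma=\{A=0\}$. Since $A$ has a nonzero gradient and a positive definite Hessian, $\Sigma$ is a smooth surface with nonvanishing Gaussian curvature.

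For any $g$, put $g_\theta(z)=g(z+\theta)$. Passing from $f$ to $f_\theta$ multiplies $c_i$ by $e^{v_i^T\theta}$, so it changes the forward curve. We take $\theta$ in a fixed ball $\Theta$ about the origin, of any positive radius, and write $E_\theta$ for the uniform average over $\Theta$.

### 3.1 Upper Bounds

We use a weighted Besov norm and a standard smoothing decomposition. Let $\kappa=1+\max_i|v_i|$ and $\mathcal D_yg(z)=g(z+y)-2g(z)+g(z-y)$. Put

$$\|g\|_*^2=\int g^2e^{-2\kappa|z|}\,dz,\qquad N(g)=\|g\|_*+\sup_{0<|y|\le1}|y|^{-3/2}\|\mathcal D_yg\|_*.$$

Then $\|g\|\le C\|g\|_*$, and $N(g_\theta)\le CN(g)$ on $\Theta$. Fix a smooth $\chi$ with values in $[0,1]$, equal to 1 for $|z|\le1$ and to 0 for $|z|\ge2$. For $R\ge1$, let $\chi_R(z)=\chi(z/R)$.

LEMMA 2. *If $g$ is $f$, $h$, $A$ or $G$, then $N(g)<\infty$ and $N((1-\chi_R)g)\to0$ as $R\to\infty$.*

PROOF. Each $g$ is convex. Within a bounded distance of $p\in\mathbb Z^s$, both $|g|$ and $|\nabla g|$ are at most $CM_p$, where $M_p=e^{(\kappa-1)|p|}$. Hence $0\le\mathcal D_yg\le C|y|M_p$ there.

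Let $\psi\ge0$ be a translate of a fixed smooth bump, equal to 1 on the unit cube at $p$. Then $\int\psi\,\mathcal D_yg\,dz=\int g\,\mathcal D_y\psi\,dz\le C|y|^2M_p$. So the integral of $(\mathcal D_yg)^2$ over that cube is at most $C|y|^3M_p^2$.

The same bound holds for $(1-\chi_R)g$, uniformly in $R$, because its second difference is $(1-\chi_R)\mathcal D_yg+O(|y|^2M_p)$. For that function only cubes with $|p|\ge R-C$ contribute. Now sum with weights $e^{-2\kappa|p|}$. □

Choose a smooth even kernel on $[-1/s,1/s]$ with integral 1 and vanishing moments of orders $1,\dots,s+2$. Let $\zeta$ be its $s$-fold tensor product and put $\zeta_q(z)=b^{qs}\zeta(b^qz)$. Define $S_qg=g*\zeta_q*\zeta_q$ and $g^{(q)}=S_qg-S_{q-1}g$, with $S_{-1}=0$.

If $N(g)<\infty$, then $g=\sum_{q\ge0}g^{(q)}$. For $q\ge1$,

$$g^{(q)}=\bigl[g*(\zeta_q-\zeta_{q-1})\bigr]*(\zeta_q+\zeta_{q-1}).$$

The bracket equals $\frac12\int\mathcal D_yg\,(\zeta_q-\zeta_{q-1})(y)\,dy$. Placing derivatives on the last factor gives

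$$\|\partial_z^\alpha g^{(q)}\|_*\le CN(g)\,b^{q(|\alpha|-3/2)},\qquad|\alpha|\le s, \tag{5}$$

which also holds for $q=0$.

LEMMA 3. *For all $l$ and $q$,*

$$\|P_lg^{(q)}\|\le CN(g)\lambda^{-3/2}b^{-c\sum_j|l_j-q|}, \tag{6}$$

$$\|P_lg\|\le CN(g)\lambda^{-3/2}b^{-cr(l)}. \tag{7}$$

PROOF. For a function $w$ of one variable, let $w'=dw/dz$ and $\epsilon=\min(1,b^{q+1-k})$. We claim that

$$\|\Delta_kw\|^2\le C\epsilon^{7/8}\int(w^2+b^{-2q}w'^2)e^{-2\kappa|z|}\,dz. \tag{8}$$

This is trivial if $\epsilon=1$. Otherwise let $B$ be a cell of level $k-1$. It has length $\epsilon b^{-q}$. Put $\rho(x)=\min(x,1-x)$, so that $\varphi(z)\ge c\rho(x)$.

If $\rho\ge\epsilon$ on $B$, Poincaré's inequality bounds $\int_B(\Delta_kw)^2dx$ by $Cb^{-2q}\int_B(\epsilon/\rho)^2w'^2dx$. If not, then $\rho\le2\epsilon$ on $B$, and we use the bound $\int_Bw^2dx$. In both cases,

$$\int_B(\Delta_kw)^2dx\le C\int_B(\epsilon/\rho)^{7/8}(w^2+b^{-2q}w'^2)\,dx.$$

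Since $\rho^{-7/8}\varphi$ has Gaussian decay, (8) follows.

Apply (8) in each coordinate and then use (5). This gives

$$\|P_lg^{(q)}\|\le CN(g)\,b^{-3q/2}\prod_jb^{-(7/16)(l_j-q)_+}.$$

Because $s\ge4$, we have $\frac7{16}y_+-\frac3{2s}y\ge c|y|$ for all real $y$. Taking $y=l_j-q$ proves (6). Summing over $q$ proves (7), with a smaller $c$. □

At most $(2r+1)^s$ levels have a given $|l|$ and $r(l)=r$. Thus (7) implies

$$\sum_{|l|\ge k}\|P_lg\|^2\le CN(g)^2b^{-3k/s},\qquad Q(g)\le CN(g)^2\delta^3. \tag{9}$$

It also shows that a bounded number of levels carry all but a small part of this bound. With $\Lambda_D=\{l:m-t<|l|\le m+D,\ r(l)\le D\}$,

$$\sum_{0\ne l\notin\Lambda_D}\Gamma_l\|P_lg\|^2\le\epsilon_DN(g)^2\delta^3,\qquad\text{where }\epsilon_D\to0\text{ as }D\to\infty. \tag{10}$$

### 3.2 Lower Bounds

LEMMA 4. *There is a constant $D_1$ with the following property. Fix $D$. If $|l|$ is large, $r(l)\le D$ and $l_1\ge l_j+D_1$ for all $j\ge2$, then $\|P_lf_\theta\|^2\ge c\lambda^{-3}$ for all $\theta\in\Theta$. The same holds for $h$ if $\sum_iv_i$ has no zero entry.*

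PROOF. As $z$ ranges over $\Sigma$, the gradient of $A$ takes every value $\sum_iw_iv_i$ with $w_i>0$ and $\sum_iw_i=K$. So at some point of $\Sigma$ no partial derivative vanishes.

Let $F$ be $A_\theta$ or $G$, as a function of $x$. After reflecting coordinates, $0<\mu\le\partial F/\partial x_j\le\mu'$ on a cube centered at a zero of $F$. The size of the cube, $\mu$ and $\mu'$ can be taken independent of $\theta$. Choose $D_1$ with $\mu b^{D_1}\ge(b+2)\mu'$, and put $\epsilon=b^{-l_1}$.

At least $c\lambda^{s-1}$ rows of coarse cells in direction 1 cross $\{F=0\}$ well inside the cube. Along a row, $F$ increases by at most $b\mu'\epsilon$ between successive upper corners. Each such row therefore has a cell whose upper corner $y$ satisfies

$$2\mu'\epsilon\le F(y)\le(b+2)\mu'\epsilon.$$

Let $\psi$ take alternating signs on the $2\times\dots\times2$ block of fine cells at that corner, and let it vanish elsewhere. It lies in the range of $P_l$, and $\|\psi\|^2=2^s\lambda^{-s}$.

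By the choice of $D_1$, $F\le0$ on every fine cell of the block that is not uppermost in all of the coordinates $2,\dots,s$. Hence, with $B$ the fine cell at $y$ and $e_1$ the first unit vector,

$$|\langle F_+,\psi\rangle|=\int_B\bigl(F_+(x)-F_+(x-\epsilon e_1)\bigr)dx.$$

The integrand is nonnegative, and it is at least $\mu\epsilon$ where $y_j-x_j\le\epsilon/s$ for all $j$. So the integral is at least $c\lambda^{-s-1}$. Each row contributes at least $c\lambda^{-s-2}$ to $\|P_lF_+\|^2$. □

Apply Lemma 1(a) with $l_2=\dots=l_s=\lfloor m/s\rfloor+1$ and $l_1=l_2+D_0+D_1$. The resulting $l'$ satisfies the conditions of Lemma 4. Together with (9), this shows that for large $n$,

$$Q(f_\theta)\asymp\delta^3\ \text{ uniformly on }\Theta,\qquad Q(h)\asymp\delta^3. \tag{11}$$

The second statement assumes that $\sum_iv_i$ has no zero entry, as is true for the standard construction.

## 4. THE LIMITING COEFFICIENT

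By (10) and (11), the variance of $f$ is carried by cells whose sides all have order $\delta$. Only a thin layer of these cells meets $\Sigma$, and a smooth control cannot concentrate its own variance on so thin a layer.

THEOREM 1. *Let $s\ge4$ and use scrambled $(t,m,s)$ nets. Let $H\subset L^2$ be a fixed finite-dimensional space. Suppose that its members are $s$ times continuously differentiable on an open set $U$, and that $\Sigma\setminus U$ has zero surface area. Then $V_n(f;H)/V_n(f)\to1$ as $n\to\infty$.*

PROOF. By (4) and (11), we must show that $Q(f,u)=o(\delta^{3/2})$ uniformly over $u\in H$ with $Q(u)\le1$.

By Lemma 2, (9) and the Cauchy–Schwarz inequality, replacing $f$ by $g=\chi_Rf$ changes $Q(f,u)$ by an arbitrarily small multiple of $\delta^{3/2}$ when $R$ is large. By (10), the same is true of discarding the levels outside $\Lambda_D$. Also, $\Gamma_l\|P_lu\|\le C$ when $Q(u)\le1$. So it suffices to show, for fixed $R$ and $D$, that

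$$|\langle P_lg,P_lu\rangle|\le o(\delta^{3/2})\|P_lu\|\quad\text{uniformly for }l\in\Lambda_D,\ u\in H. \tag{12}$$

Let $\Sigma_R=\Sigma\cap\{|z|\le2R\}$ and fix $\eta>0$. The compact null set $\Sigma_R\setminus U$ has a bounded open neighborhood $O$ in $\Sigma$ whose closure has area below $\eta$. Then $\Sigma'=\Sigma_R\setminus O$ is a compact subset of $U$. We sort the closed coarse cells into three groups.

(i) *Cells that miss $\Sigma_R$.* On each, $g$ is within $C\delta^2$ of an affine function of $x$, which $P_l$ annihilates. These cells contribute $O(\delta^4)$ to $\|P_lg\|^2$.

(ii) *Cells that meet $\Sigma_R$ but not $\Sigma'$.* They lie within $C\delta$ of $O$, so their total volume is at most $C\eta\delta$ for small $\delta$. On each, $g$ varies by $O(\delta)$. They contribute at most $C\eta\delta^3$ to $\|P_lg\|^2$, with $C$ independent of $\eta$.

(iii) *Cells that meet $\Sigma'$.* Their total volume is $O(\delta)$. We show that they contribute $O(\delta)\|P_lu\|^2$ to $\|P_lu\|^2$.

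Cover $\Sigma'$ by a finite union $U'$ of open balls with compact closure in $U$. Write $\partial u=\partial^su/\partial x_1\cdots\partial x_s$. For a coarse cell $B\subset U'$, consider the mixed differences of the means of $u$ over $2^s$ adjacent fine cells. The sum of their squares is comparable to the mean of $(P_lu)^2$ over $B$, because both are quadratic forms in the $b^s$ means with the same null space. Each difference equals $b^{-|l|}$ times a value of $\partial u$ in $B$. Hence

$$c\delta^{2s}\inf_B(\partial u)^2\le\frac1{\operatorname{vol}(B)}\int_B(P_lu)^2dx\le C\delta^{2s}\sup_B(\partial u)^2.$$

The functions $\partial u$ form a finite-dimensional space, so those with $\sup_{U'}|\partial u|=1$ are equicontinuous on $U'$. Each exceeds $1/2$ in absolute value on some ball in $U'$ of a fixed radius. It follows that $\|P_lu\|^2\ge c\delta^{2s}\sup_{U'}(\partial u)^2$ for small $\delta$. This proves the claim in (iii).

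Now apply Cauchy–Schwarz within each group, using $\|P_lg\|\le C\delta^{3/2}$ for the third. The left side of (12) is at most $(C\eta^{1/2}+o(1))\delta^{3/2}\|P_lu\|$, and $\eta$ is arbitrary. □

The inequality of arithmetic and geometric means shows that $\{G=0\}$ meets $\Sigma$ in one point. So Theorem 1 applies to the span of $h$, $A$ and $G$, which contains every control that HLO tried for this option.

COROLLARY 1. *Let $s\ge4$, and use the standard construction and scrambled $(t,m,s)$ nets. For the single control $h$, $\beta_{\mathrm{rqmc}}\to0$. For any fixed $\beta,\beta',\beta''$,*

$$V_n(f-\beta h-\beta'A-\beta''G)=(1+o(1))\bigl(V_n(f)+\beta^2V_n(h)\bigr),$$

*and $V_n(h)\asymp V_n(f)$. Thus any fixed $\beta\ne0$ eventually increases the variance by a factor bounded away from 1.*

PROOF. Theorem 1, (4) and (11) give $Q(f,h)=o(\delta^3)$, and $\beta_{\mathrm{rqmc}}=Q(f,h)/Q(h)$. For $\chi_RA$ and $\chi_RG$, the estimate in (i) applies to every cell. Lemma 2, (9) and (10) then show that $Q(A)$ and $Q(G)$ are $o(\delta^3)$. Expanding the quadratic form completes the proof. □

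The three most accurate strategies in Table 4 of HLO all give $h$ a coefficient near 1. Under scrambling, with their coefficients held fixed, all three are eventually worse than using no control.

## 5. MANY CONTROL VARIATES

We now drop the smoothness assumption and let the controls change with $n$.

DEFINITION 1. A ridge function with direction $a\ne0$ is a member of $L^2$ that depends on $z$ only through $a^Tz$. A $(J,L)$ *family* is the linear span of all ridge functions in $J$ given directions and of $L$ further given members of $L^2$.

Such a family has infinite dimension when $J\ge1$. A single $(s+1,0)$ family contains $h_\theta$, $A_\theta$ and $G_\theta$ for every $\theta$ and every strike. In the next theorem the family does not depend on $\theta$, but the control selected from it does. Some restriction of this kind is needed when $L\ge1$, to keep the integrand from serving as its own control.

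THEOREM 2. *Use scrambled $(0,m,s)$ nets in base $b\ge s\ge4$.*

(a) *If $H_n$ are $(J_n,L_n)$ families with $J_n=o(n^{1-1/s})$ and $L_n=o(n)$, then*

$$E_\theta\bigl[V_n(f_\theta;H_n)/V_n(f_\theta)\bigr]\to1.$$

(b) *Uniformly over $m,J,L\ge0$,*

$$\inf_HE_\theta V_n(f_\theta;H)\asymp n^{-1}\bigl(n+J^{s/(s-1)}+L\bigr)^{-3/s},$$

*where the infimum is over all $(J,L)$ families.*

Part (b) shows that neither $o$ in part (a) can be replaced by $O$. It also describes MC, since $m=0$ gives one uniform point. The best family reduces the average MC variance by a factor of order $(1+J^{s/(s-1)}+L)^{3/s}$, and the net alone reduces it by a factor of order $n^{3/s}$. Together they achieve only the larger of these factors, up to a constant.

For a single option the directions could be tuned to the payoff. Polynomially many are still required.

THEOREM 3. *Use scrambled $(0,m,s)$ nets in base $b\ge s\ge4$, with $s$ even and the standard construction. If $H_n$ are any $(J_n,0)$ families with $J_n=o(n^{1/2-1/s})$, then $V_n(f;H_n)/V_n(f)\to1$.*

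For $s=16$, the thresholds for $J$ in Theorems 2 and 3 are $n^{15/16}$ and $n^{7/16}$.

We prove the two theorems together. For even $s$, let $z'$ and $z''$ collect the odd and the even coordinates. The *rank* of a function is the rank of the integral operator that has it as its kernel in $(z',z'')$.

### 5.1 Ridge Functions at One Level

The main difficulty is that $Q(u)$ does not control $\|u\|$. A sum of ridge functions may be enormous and yet be integrated almost exactly, so approximate orthogonality to it is of no use. We construct test functions that satisfy exact conditions for both the net and the ridge directions. The use of polynomials to reduce a ridge direction to finitely many conditions goes back to Logan and Shepp (1975).

LEMMA 5. *Fix $D$ and $\epsilon>0$. For every $l$ with $r(l)\le D$ and $|l|$ large, there is a linear map $u\mapsto u^\flat$ from $L^2$ to the range of $P_l$ such that*

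$$\|P_lu-u^\flat\|\le\epsilon\|P_{\ge l}u\|.$$

*For every $(J,0)$ family $H$, the image of $H$ has dimension at most $\epsilon\lambda^s+CJ\lambda$. If $s$ is even, every member of that image has rank at most $\epsilon\lambda^{s/2}+CJ\lambda$. The constant $C$ does not depend on $J$ or $H$.*

PROOF. Fix a small $\eta\le1/4$. We first work in coordinate $j$, with $k=l_j$. Call a coarse interval *central* if it lies in $\eta\le x\le1-\eta$. At most $2\eta b^{k-1}+2$ coarse intervals are not central. Let $\mathcal S$ be the space of functions that are constant on fine intervals and vanish off the central intervals.

Put $\omega=b^k$ and

$$\mathcal Y=\{p(z)e^{-\omega z^2/2}\varphi(z)^{-1/2}:p\text{ a polynomial of degree}<M\}.$$

We claim that for some $M\le Cb^k$,

$$\|g-P_{\mathcal Y}g\|\le2\eta\|g\|\quad\text{for all }g\in\mathcal S. \tag{13}$$

The central intervals lie in a bounded range of $z$, where the fine intervals have lengths comparable to $b^{-k}$. On each fine interval, multiply $g\varphi^{1/2}$ by a trapezoid that vanishes at the endpoints and equals 1 except on a small fixed fraction of the interval. The result $w$ is within $\eta\|g\|$ of $g\varphi^{1/2}$ in $L^2(dz)$, and

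$$\int(w'^2+\omega^2z^2w^2)\,dz\le Cb^{2k}\|g\|^2.$$

The operator $-d^2/dz^2+\omega^2z^2$ has eigenvalues $(2i+1)\omega$ for $i\ge0$, and its first $M$ eigenfunctions span $\varphi^{1/2}\mathcal Y$. The squared distance from $w$ to that span is therefore at most $Cb^k\|g\|^2/M$. This proves (13).

By (13), the self-adjoint operator $B=P_{\mathcal S}P_{\mathcal Y}$ on $\mathcal S$ has eigenvalues in $[1-4\eta^2,1]$. Define $T_j=P_{\mathcal Y}B^{-1}$. Then $P_{\mathcal S}T_jg=g$, and

$$\|T_jg-g\|^2=\langle B^{-1}g,g\rangle-\|g\|^2\le9\eta^2\|g\|^2.$$

If $g\in\mathcal S$ lies in the range of $\Delta_k$, then $T_jg$ has mean zero on every central interval. Let $Z_j$ consist of those $g$ for which $T_jg$ has mean zero on the other coarse intervals too. Each noncentral interval costs at most $b$ linear conditions in all. So, for large $k$, $Z_j$ has codimension at most $3\eta b^k$ in the range of $\Delta_k$.

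Now let $Z=\bigotimes_jZ_j$ and $T=\bigotimes_jT_j:Z\to L^2$. For $\psi\in Z$, the difference $T\psi-\psi$ lies in the range of $P_{\ge l}$ and has norm at most $((1+3\eta)^s-1)\|\psi\|$. Define

$$u^\flat=(P_l-P_Z)u+T^*u.$$

For small enough $\eta$,

$$\|P_lu-u^\flat\|=\sup_{\psi\in Z,\ \|\psi\|=1}|\langle u,\psi-T\psi\rangle|\le\epsilon\|P_{\ge l}u\|.$$

The range of $P_l-P_Z$ has dimension at most $3s\eta\lambda^s$. For even $s$, write $Z=Z'\otimes Z''$ according to the odd and even coordinates. Members of that range have rank at most the sum of the codimensions of $Z'$ and $Z''$, which is at most $3s\eta b^{sD}\lambda^{s/2}$. For small $\eta$ these give the terms involving $\epsilon$.

It remains to treat $T^*u$ for a ridge function $u=\rho(a^Tz)$. The function $(T\psi)\varphi_s$ is a polynomial $p_\psi$ of degree at most $C\lambda$, times the density of a Gaussian vector $Y$ whose law does not depend on $\psi$. Thus

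$$\langle u,T\psi\rangle=E\bigl[\rho(a^TY)\,E(p_\psi(Y)\mid a^TY)\bigr].$$

The conditional expectation is a polynomial in $a^TY$ of degree at most $C\lambda$. It vanishes for $\psi$ in a subspace of codimension at most $C\lambda$ that does not depend on $\rho$. Hence $T^*u$ lies in a space of that dimension determined by $a$.

For the rank, take $\psi=\psi'\otimes\psi''$ and integrate first over $z'$. For fixed $z''$, $u$ depends only on $a'^Tz'$. The same argument gives $\langle u,T\psi\rangle=0$ for all $\psi''$, once $\psi'$ satisfies at most $C\lambda$ linear conditions. So $T^*u$ has rank at most $C\lambda$. Summing over the $J$ directions completes the proof. □

### 5.2 The Kink at One Level

Curvature prevents the kink from being captured by spaces of small dimension or by functions of small rank. Averaging over translates to bound the former is a classical device from the theory of widths (Ismagilov, 1968). Splitting the variables to bound the latter is the usual flattening argument for tensor rank.

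We quote two results from harmonic analysis.

(F1) A smooth compactly supported density on a hypersurface in $\mathbb R^s$ with nonvanishing Gaussian curvature has Fourier transform $O(|\xi|^{-(s-1)/2})$ (Stein, 1993, Chapter VIII, Section 3).

(F2) Let $F$ be smooth on $\mathbb R^d\times\mathbb R^d$, and suppose that

$$\det\begin{pmatrix}0&\nabla_{z''}F\\(\nabla_{z'}F)^T&\nabla_{z'}\nabla_{z''}F\end{pmatrix}\ne0\quad\text{on }\{F=0\}.$$

For smooth compactly supported $\chi$, the operator with kernel $\chi F_+$ and its adjoint are bounded from $L^2(\mathbb R^d)$ to the Sobolev space of order $(d+3)/2$.

Statement (F2) is a case of the $L^2$ theorem for Fourier integral operators (Hörmander, 1971, Section 4.3). The kernel is $\int e^{iyF}\chi\,\sigma(y)\,dy$ with a symbol $\sigma$ of order $-2$, so the operator has order $-2-(d-1)/2$. The determinant condition makes its canonical relation a local graph (Stein, 1993, Chapter XI, Section 3).

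LEMMA 6. *Fix $\epsilon>0$. For large $|l|$ we can write $f=f^\circ+f^\sharp$ so that $\|P_lf^\circ_\theta\|\le\epsilon\lambda^{-3/2}$ on $\Theta$ and, for all $w\in L^2$,*

$$E_\theta\langle f^\sharp_\theta,w\rangle^2\le C\lambda^{-3-s}\|w\|^2. \tag{14}$$

*For even $s$ and the standard construction, we also have*

$$\langle f^\sharp,w\rangle^2\le C\operatorname{rank}(w)\,\lambda^{-3-s/2}\|w\|^2. \tag{15}$$

PROOF. Let $g=\chi_Rf$, $p=\lfloor|l|/s\rfloor-p_0$ and $f^\sharp=g-S_pg$. Then $f^\circ=(1-\chi_R)f+\sum_{q\le p}g^{(q)}$. Lemmas 2 and 3 give the bound on $f^\circ$ once the constants $R$ and $p_0$ are large.

For a smooth compactly supported $a$, let $\mathcal F(a)=\int_{A>0}a(z)e^{-i\xi^Tz}dz$. Green's identity and (F1) give, for $|\xi|\ge1$,

$$|\xi|^2|\mathcal F(a)|\le|\mathcal F(\nabla^2a)|+C|\xi|^{1-(s-1)/2},$$

where $\nabla^2$ is the Laplacian. Iteration yields $\mathcal F(a)=O(|\xi|^{-(s+1)/2})$. For $a=\chi_RA$, which vanishes on $\Sigma$, the boundary term loses its factor $|\xi|$. Hence $|\hat g(\xi)|\le C|\xi|^{-(s+3)/2}$.

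The Fourier multiplier of $1-S_p$ is bounded by $C\min(1,|\xi|b^{-p})^{s+3}$. So the Fourier transform of $f^\sharp$ is bounded by $C\lambda^{-(s+3)/2}$. As a function of $\theta$, $\langle f^\sharp_\theta,w\rangle$ is the cross-correlation of $f^\sharp$ with $w\varphi_s$. Plancherel's theorem gives (14).

For (15), put $d=s/2$ and $W_j=\sum_{i\ge j}c_ie^{v_i^Tz}$, with $W_{s+1}=0$. In the standard construction, $\partial_jA=\tau W_j$ and $\partial_j\partial_kA=\tau^2W_{\max(j,k)}$. Remove the powers of $\tau$ from the determinant in (F2), and subtract the row for $z_1$ from the top row. What remains is

$$-W_1\det\bigl(W_{\max(2i-1,2k)}\bigr)_{i,k=1}^d=-W_1\prod_{i=1}^d(W_{2i}-W_{2i+1})\ne0.$$

The equality holds because subtracting from each row the next one leaves a triangular matrix. So (F2) applies to the operator $\mathcal K$ with kernel $g$.

Write $S_p=S'\otimes S''$. The operator with kernel $f^\sharp$ is $(1-S')\mathcal K+S'\mathcal K(1-S'')$. By (F2) and the corresponding multiplier bounds, its norm is at most $C\lambda^{-(d+3)/2}$. Passing to Gaussian measures does not increase that norm, since their densities are below 1. Finally, the operator with kernel $w$ has trace norm at most $\operatorname{rank}(w)^{1/2}\|w\|$. This gives (15). □

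### 5.3 The Lower Bounds

For a family $H$, define

$$e_l(\theta)=\sup\{|\langle P_lf_\theta,u\rangle|:u\in H,\ \|P_{\ge l}u\|\le1\}.$$

LEMMA 7. *Fix $D$ and $\epsilon>0$. There is an $\eta>0$ such that the following hold for all $(J,L)$ families, when $r(l)\le D$ and $|l|$ is large.*

(a) *If $J\le\eta\lambda^{s-1}$ and $L\le\eta\lambda^s$, then $E_\theta e_l(\theta)^2\le\epsilon\lambda^{-3}$.*

(b) *For even $s$ and the standard construction, if $J\le\eta\lambda^{s/2-1}$ and $L=0$, then $e_l(0)^2\le\epsilon\lambda^{-3}$.*

PROOF. Apply Lemma 6 with tolerance $\epsilon_1$ and Lemma 5 with tolerance $\epsilon_2\le1$. Call the resulting constants $C_1$ and $C_2$. If $\|P_{\ge l}u\|\le1$, then $\|u^\flat\|\le2$. Using (7),

$$|\langle P_lf_\theta,u\rangle|\le C(\epsilon_1+\epsilon_2)\lambda^{-3/2}+|\langle f^\sharp_\theta,u^\flat\rangle|,$$

where $C$ does not depend on the tolerances.

In case (a), the functions $u^\flat$ lie in a space of dimension at most $(\epsilon_2+C_2\eta+\eta)\lambda^s$. Summing (14) over an orthonormal basis of that space gives

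$$E_\theta\sup_u\langle f^\sharp_\theta,u^\flat\rangle^2\le4C_1(\epsilon_2+C_2\eta+\eta)\lambda^{-3}.$$

In case (b), each $u^\flat$ has rank at most $(\epsilon_2+C_2\eta)\lambda^{s/2}$, and (15) gives the same bound at $\theta=0$. Choose $\epsilon_1$, then $\epsilon_2$ and then $\eta$ small. □

PROOF OF THEOREMS 2(a) AND 3. Fix $D$. For large $m$, Lemma 1(b) applies to every $l\in\Lambda_D$, so $Q(u)\le1$ implies $\|P_{\ge l}u\|\le C$. By (2) and (10),

$$\sup_{u\in H_n,\ Q(u)\le1}|Q(f_\theta,u)|\le C\sum_{l\in\Lambda_D}e_l(\theta)+C\epsilon_D^{1/2}\delta^{3/2},$$

with $C$ independent of $D$. The sum has a bounded number of terms, each with $\lambda\asymp n^{1/s}$. By Lemma 7 it is $o(\delta^{3/2})$, in mean square for Theorem 2(a) and at $\theta=0$ for Theorem 3. Let $D\to\infty$ and use (4) and (11). □

PROOF OF THE LOWER BOUND IN THEOREM 2(b). Put $X=n+J^{s/(s-1)}+L$. Choose $l$ with $l_2=\dots=l_s=l_1-D_1$ and $MX\le\lambda^s\le b^sMX$, where $M$ is a large constant. Given $\epsilon>0$, we can take $M$ so large that Lemmas 1(b), 4 and 7(a) all apply. By Markov's inequality, $e_l(\theta)^2\le2\epsilon\lambda^{-3}$ on at least half of $\Theta$.

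Take such a $\theta$ and any $u\in H$, and put $y=\lambda^{3/2}\|P_{\ge l}(f_\theta-u)\|$. By (9), $\|P_{\ge l}u\|\le(y+C)\lambda^{-3/2}$. Therefore

$$c\lambda^{-3}\le\langle P_lf_\theta,f_\theta-u\rangle+\langle P_lf_\theta,u\rangle\le\bigl(Cy+\sqrt{2\epsilon}\,(y+C)\bigr)\lambda^{-3}.$$

Here $c$ and $C$ do not depend on $\epsilon$. A small $\epsilon$ forces $y$ to be bounded below. Lemma 1(b) then gives $Q(f_\theta-u)\ge cX^{-3/s}$. □

### 5.4 Controls That Attain the Bound

PROOF OF THE UPPER BOUND IN THEOREM 2(b). With no control, (9) gives $Q(f_\theta)\le Cn^{-3/s}$. Also, $Q(w)\le C\|w\|^2$ for every $w$. It therefore suffices, for large $L$ and large $J$ respectively, to approximate every $f_\theta$ with squared errors $O(L^{-3/s})$ and $O(J^{-3/(s-1)})$.

For the first, take the sum of the ranges of $P_l$ over levels with $|l|+\eta r(l)\le k$, where $\eta>0$ is small and fixed. Its dimension is at most $C\sum_r(2r+1)^sb^{k-\eta r}\le Cb^k$. By (7), the squared error is at most

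$$C\sum_r(2r+1)^sb^{-3(k-\eta r)/s-2cr}\le Cb^{-3k/s}.$$

For the second, let $M$ be a multiple of $s$, and use the $O(M^{s-1})$ directions $a\in\mathbb Z^s$ with $\max_j|a_j|=M$. Let $\psi$ be a unit vector orthogonal to all ridge functions in these directions. By duality, we need to show that $|\langle f_\theta,\psi\rangle|\le CM^{-3/2}$.

The Fourier transform $F$ of $\psi\varphi_s$ is smooth, and its derivatives of order $s$, written $\nabla^sF$, have bounded $L^2$ norm. As in tomography, $F$ vanishes on each line $\mathbb Ra$. So on the face $\{\xi:\xi_j=y,\ \max_i|\xi_i|=|y|\}$, it vanishes on a grid of spacing $|y|/M$.

Divide that face into cubes with $s+1$ grid points on each side. No nonzero polynomial of degree below $s$ vanishes on the grid in such a cube. The Bramble–Hilbert lemma and Sobolev embedding therefore give

$$\int_{\text{face}}|F|^2\le C(|y|/M)^{2s}\int_{\text{face}}|\nabla^sF|^2.$$

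Integrating over $y$ and summing over $j$ yields $\int|\xi|^{-2s}|F|^2d\xi\le CM^{-2s}$. Thus, for smooth compactly supported $w$,

$$|\langle w,\psi\rangle|\le CM^{-s}\|\nabla^sw\|_{L^2(dz)}. \tag{16}$$

Let $g=f_\theta$. For $b^q\le M$, put $\rho=Mb^{-q}$ and $R=1+(\log\rho)/(2\kappa)$. By (5) and (16),

$$|\langle\chi_Rg^{(q)},\psi\rangle|\le C\rho^{-s}e^{2\kappa R}b^{-3q/2}\le C\rho^{-2}b^{-3q/2}.$$

Gaussian decay gives

$$\|(1-\chi_R)g^{(q)}\|\le Ce^{-4\kappa R}\|g^{(q)}\|_*\le C\rho^{-2}b^{-3q/2}.$$

For $b^q>M$ we use $\|g^{(q)}\|\le Cb^{-3q/2}$. These bounds sum over $q$ to $O(M^{-3/2})$. □

## 6. CONCLUSIONS

HLO observed that control variates help nets less than they help MC. For their Asian option under scrambling, the gain from all of their controls tends to one, and a fixed nonzero coefficient on the geometric call eventually does harm. A fixed set of controls can retain a gain only if it fails to be smooth on a part of the exercise boundary with positive area. Methods that remove the kink, such as preintegration (Griewank, Kuo, Leövey and Sloan, 2018), change the integrand and are not subject to these bounds.

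The results concern large $n$ with $s$ fixed, and we have not estimated where the reversal occurs. The proofs use cells that are small in every coordinate, which for $s=16$ requires far more points than HLO used. Their experiments also used a digital shift rather than a scramble, so there is no conflict with their numerical findings. We have not treated $s\le3$, or coefficients fitted on the same points that estimate the integral.

One gap remains. For directions chosen independently of the forward curve, Theorem 2 shows that the threshold $n^{1-1/s}$ is sharp. For directions tuned to one option, in the setting of Theorem 3, we have shown only that the threshold lies between $n^{1/2-1/s}$ and $n^{1-1/s}$.
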